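# Reward-Free Exploration for Linear Mixture MDPs with Sample Complexity Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model is reusable if any planner can be run on it, for any reward. For linear mixture MDPs of dimension $d$, the known bounds for learning such a model are quadratic in $d$, and this dependence has been regarded as optimal. We show that it is necessary only in exponentially large MDPs. With $S$ states, $A$ actions and horizon $H$, our algorithm explores for
$$\tilde O\big(dH^3\min\{d,\log(SA)\}/\epsilon^2\big)$$
episodes, for any $\epsilon\le 1$. Afterwards every $\epsilon_{\rm opt}$-optimal plug-in solver returns an $(\epsilon+\epsilon_{\rm opt})$-optimal policy for every reward. The learned model in fact reproduces the trajectory distribution of every policy in total variation. The rate is minimax optimal up to logarithms that do not involve $S$ or $A$, and it contains the optimal tabular rate as a special case. The algorithm needs only dynamic programming, linear algebra and linear programming. It estimates individual transition probabilities instead of value functions, and we show that a learner limited to a few bits of value feedback still needs $\Omega(d^2)$ episodes.

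## 1 Introduction

The main attraction of model-based reinforcement learning (RL) is that one model can serve many tasks. Chen, Hu, Yang and Wang (2022) formalized this as reward-free exploration with a plug-in solver. The agent explores without rewards, outputs a transition model and discards its data. Any planner, given any reward, must then find a near-optimal policy from the model alone.

They studied linear mixture MDPs, whose transition kernel is an unknown linear combination of $d$ known kernels. They proved that $\tilde O(d^2H^3/\epsilon^2)$ episodes suffice when $d\ge H$ and $\epsilon\le H/\sqrt d$, and gave a matching lower bound. They left the other regimes open.

There is a reason to doubt that $d^2$ is the true cost of a model. A tabular MDP is a linear mixture MDP with $d=S^2A$, and its reward-free sample complexity is $\tilde\Theta(dH^3/\epsilon^2)$. The general theory loses a full factor of $d$ on this basic example. The lower bound does not explain the loss, since its instances have $2^{d-1}$ actions.

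In linear bandits with few arms, a union bound over the arms saves a factor of $d$. That argument does not carry over. Existing algorithms treat each triple of a state, an action and a *value function* as an arm, and a reusable model must be accurate for all value functions. There are $2^S$ such arms even when there is only one action.

We show that the factor can be saved nevertheless. Let
$$\Gamma=\min\{d,\ \log(eSA)\},$$
and let $D$ be the total number of unknown parameters. Up to a lower-order term, $\tilde O(D\Gamma/\alpha^2)$ episodes suffice to learn the trajectory distributions of all policies within total variation $\alpha$. Apart from $\Gamma$ and logarithms, this is the cost of estimating one $D$-parameter distribution from independent samples.

In the setting of Chen et al., the result gives the optimal plug-in sample complexity $\tilde\Theta(dH^3\Gamma/\epsilon^2)$. A second version of our algorithm also attains $\tilde O(d^2H^3/\epsilon^2)$ for all $d$, $H$ and $\epsilon$, which answers their open question. Neither version needs a nonconvex optimization oracle.

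## 2 Related Work

**RL with linear function approximation.** Linear mixture MDPs were studied by Modi et al. (2020) and Ayoub et al. (2020). The latter introduced value-targeted regression, and Zhou et al. (2021) made it minimax optimal for large action sets. Regression on all next-state indicators was used by Li, Zhao and Zhou (2024), with bounds polynomial in $S$. Wang et al. (2024) used likelihood fitting and Hellinger distances to obtain horizon-free regret.

For finite-armed linear bandits, linear dependence on $d$ goes back to Auer (2002) and Chu et al. (2011). We borrow two ideas from that literature. One is to compute a design offline and then sample it afresh (Zanette et al., 2021). The other is to estimate each direction robustly and then fit one parameter (Lugosi and Mendelson, 2019; Camilleri et al., 2021).

**Reward-free reinforcement learning.** The problem was posed by Jin et al. (2020). The tabular rate $\tilde O(S^2AH^3/\epsilon^2)$ is due to Ménard et al. (2021), with a matching lower bound by Ridel and Cohen (2026).

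For time-homogeneous linear mixture MDPs, Zhang, Zhou and Gu (2021) obtained $\tilde O(H^4d(H+d)/\epsilon^2)$. Zhang, Zhang and Gu (2023) improved this to $\tilde O(d^2H^2/\epsilon^2)$. Their algorithm, like the optimal one of Chen et al. (2022), optimizes jointly over policies, models and rewards. Chen, Mei and Bai (2022) studied model estimation for all policies, and their linear mixture bound is also quadratic in $d$.

**Plug-in approach.** Agarwal et al. (2020) and Cui and Yang (2020) proved that plug-in planning is optimal with a generative model. Online tabular methods often learn a crude model step by step and then use it to design the main experiment (Qiao et al., 2022; Li, Yan, Chen and Fan, 2024). We follow this outline. Qiao et al. keep the transitions known to relative error $1/H$. Our Lemma 1 needs only inverse-logarithmic relative error, which keeps the first stage cheap.

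## 3 Preliminaries

### 3.1 Episodic MDPs

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. We write $x=(h,s,a)$ for a state-action pair at step $h$. A *transition* is a pair $z=(x,s')$, and its probability is $p(z)=P_h(s'\mid s,a)$. An episode produces transitions $z_h=(x_h,s_{h+1})$ for $h\in[H]$.

Policies may be randomized and history dependent. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the law of an episode under $\pi$ and its expectation. Rewards satisfy $R_h(s,a)\in[0,1]$. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the best.

### 3.2 Linear Mixture MDPs

**Definition 1.** An MDP is a linear mixture MDP if $P_h(s'\mid s,a)=\theta_h^\top\phi(s,a,s')$, where $\phi$ is a known map into $\mathbb R^d$ and $\|\theta_h\|\le B$. The features satisfy $\|\sum_{s'}\phi(s,a,s')V(s')\|\le1$ for all $V$ with values in $[0,1]$.

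We allow the steps to be divided into $G$ known groups, with one parameter per group, and put $D=dG$. The setting of Chen et al. (2022) is $G=H$. The time-homogeneous setting is $G=1$.

Stack the parameters into $\theta\in\mathbb R^D$, and let $\phi(z)\in\mathbb R^D$ carry the feature of $z$ in the block of its group. Each feature coordinate has $\ell_1$ norm at most $2$ over $s'$. After rescaling we may therefore assume
$$p(z)=\theta^\top\phi(z),\qquad \|\theta\|\le1,\qquad \sum_{s'}\|\phi(x,s')\|\le\Phi:=2dB\sqrt G .$$
Note that $\Phi\ge1$. Transitions with $\phi(z)=0$ are ignored.

### 3.3 Reward-Free Reinforcement Learning

The agent plays episodes without rewards and outputs $\tilde\theta$ such that $\tilde p=\tilde\theta^\top\phi$ is a transition kernel. Let $\tilde{\mathbb P}^\pi$ be the law of an episode in this model.

**Definition 2.** The model is *$\alpha$-faithful* if $\mathrm{TV}(\mathbb P^\pi,\tilde{\mathbb P}^\pi)\le\alpha$ for every policy $\pi$.

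Such a model evaluates every policy under every reward to within $H\alpha$. With $\alpha=\epsilon/(2H)$, any $\epsilon_{\rm opt}$-optimal policy of the model is thus $(\epsilon+\epsilon_{\rm opt})$-optimal in the true MDP. This is the plug-in guarantee. Faithfulness also covers objectives that depend on the whole trajectory.

Throughout, $\alpha,\delta\in(0,1)$, and $\tilde O$ hides only powers of
$$\iota=\big\lceil C_0\log\big(2dH\Phi/(\alpha\delta)\big)\big\rceil ,$$
where $C_0$ is a large absolute constant.

## 4 Reward-Free RL with Linear Dependence on $d$

### 4.1 Algorithm

The algorithm keeps an interval $[\ell(z),u(z)]$ for every transition, initially $[0,\|\phi(z)\|]$. The intervals are *valid* if each contains $p(z)$. A parameter is *compatible* if it defines a transition kernel that lies in all the intervals.

Let $\tau=2^{-\iota}$. To *shrink* an interval around a center $c$ with half-width $w$, set
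$$\ell\leftarrow\max\{\ell,\,c-w\},\qquad u\leftarrow\max\big\{\tau\|\phi\|,\ \min\{u,\,c+w\}\big\}. \tag{1}$$

**Uncertainty measure.** Define
$$\chi(x)=\sum_{s'}\frac{(u(x,s')-\ell(x,s'))^2}{u(x,s')},\qquad F(x)=\sum_{s'}\frac{\phi(x,s')\phi(x,s')^\top}{u(x,s')}.$$
The number $\chi(x)$ bounds the squared Hellinger distance between compatible kernels at $x$. The matrix $F(x)$ is the Fisher information of one transition, with the unknown $p$ replaced by its upper bound $u$.

These definitions explain the saving of a factor $d$. Suppose each transition is estimated to within $O(\|\phi(z)\|_{\Lambda^{-1}})$ for a design matrix $\Lambda$. This requires only $HS^2A$ confidence statements. The squared errors, divided by $u$ and summed over $s'$, give $O(\mathrm{tr}(\Lambda^{-1}F(x)))$. A good design makes this trace of order $d/n$ after $n$ samples, however many next states there are.

The weights $1/u$ are useful only when $u$ is close to $p$. We therefore alternate between estimating and reweighting.

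**Reference model.** Designs are computed in a crude model. To *freeze* step $h$, let $\bar p$ on that step be the kernel of any compatible parameter, and give its transitions the weights
$$\omega(z)=\frac{\mathbf 1\{u(z)\le(1+1/\iota)\,\ell(z)\}}{1+\iota(\iota+1)\chi(x)}. \tag{2}$$
Later shrinking does not change $\bar p$ or $\omega$. We write $\bar{\mathbb E}^\pi$ for expectation under $\bar p$, and $\Omega_k=\prod_{h\le k}\omega(z_h)$ with $\Omega_0=1$.

> **Procedure Refine$(\mathcal H,n)$.** Here $\mathcal H$ is a single step or $[H]$, and all steps before $\max\mathcal H$ are frozen. Repeat the following round $\iota$ times.
>
> 1. *Design.* Set $\Lambda_1=I$. For $t=1,\dots,n$, put $b_t(x)=\mathrm{tr}(\Lambda_t^{-1}F(x))$ and define the functions of a trajectory
> $$W_{t,h}=\Omega_{h-1}\prod_{j\in\mathcal H,\,j\le h}\frac1{1+b_t(x_j)},\qquad N_t=\sum_{h\in\mathcal H}W_{t,h}F(x_h).$$
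> Let $\pi_t$ maximize $\bar{\mathbb E}^\pi\mathrm{tr}(\Lambda_t^{-1}N_t)$, and set $\Lambda_{t+1}=\Lambda_t+\bar{\mathbb E}^{\pi_t}N_t$. Finally put $\Lambda=\Lambda_{n+1}$.
> 2. *Estimate.* Start from $\vartheta=0$ and repeat the following $24\iota$ times. Play one new episode with each $\pi_t$. Evaluating the $t$-th summand on the $t$-th episode, set
> $$N=I+\sum_tN_t,\qquad y=\sum_t\sum_{h\in\mathcal H}W_{t,h}\frac{\phi(z_{t,h})}{u(z_{t,h})},\qquad \vartheta\leftarrow\vartheta+\tfrac14\Lambda^{-1}(y-N\vartheta).$$
> Carry out this step $L$ times independently, obtaining $\vartheta^1,\dots,\vartheta^L$.
> 3. *Shrink.* For each transition at a step in $\mathcal H$, apply (1) with center $\mathrm{median}_i\,\phi(z)^\top\vartheta^i$ and half-width $24\|\phi(z)\|_{\Lambda^{-1}}$.

> **Algorithm 1.**
>
> 1. For $h=1,\dots,H$: run Refine$(\{h\},n_1)$ and freeze step $h$.
> 2. Run Refine$([H],n_2)$.
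> 3. Output any compatible parameter.

The parameters are
$$\kappa=\alpha/10,\qquad n_1=\lceil6C_1\iota^4dH/\kappa\rceil,\qquad n_2=\lceil C_1\iota^2D/\kappa^2\rceil,\qquad C_1=3\cdot10^5 .$$
The number $L$ is the least odd integer above $C(\Gamma+\iota)$, for a large absolute constant $C$.

### 4.2 Implementation Details

Put $b_t=0$ outside $\mathcal H$. The policy $\pi_t$ is greedy for the backward recursion
$$U_h(s)=\max_a\frac{b_t(x)+\sum_{s'}\bar p(x,s')\,\omega(x,s')\,U_{h+1}(s')}{1+b_t(x)},\qquad x=(h,s,a),$$
where the sum is omitted at step $\max\mathcal H$. The matrix $\bar{\mathbb E}^{\pi_t}N_t$ is computed by a forward pass.

Finding a compatible parameter is a linear program. It is feasible whenever the intervals are valid, and the algorithm may halt if it is not. In total, Algorithm 1 solves $H+1$ linear programs and performs $\mathrm{poly}(S,A,H,d,1/\alpha,\iota)$ further arithmetic operations. It revises its list of policies only $(H+1)\iota$ times.

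### 4.3 Sample Complexity

**Theorem 1.** *Algorithm 1 uses*
$$\tilde O\left(\frac{D\,\Gamma}{\alpha^2}+\frac{dH^2\,\Gamma}{\alpha}\right)$$
*episodes and returns an $\alpha$-faithful model with probability at least $1-\delta$.*

*In particular, let $G=H$ and $\epsilon\le1$. After $\tilde O(dH^3\Gamma/\epsilon^2)$ episodes, simultaneously for all rewards, every $\epsilon_{\rm opt}$-optimal policy of the model is $(\epsilon+\epsilon_{\rm opt})$-optimal in the true MDP.*

The proof is in Appendix A. Taking $d=S^2A$ gives the optimal tabular rate $\tilde O(S^2AH^3/\epsilon^2)$. The previous linear mixture bound gives $S^4A^2H^3/\epsilon^2$ in that case.

Appendix C contains two lower bounds. Theorem 3 shows that the leading term, including $\Gamma$, is optimal for $G=H$ and for $G=1$. Theorem 4 concerns learners that receive a constant number of bits per episode, such as rounded value targets. They need $\Omega(d^2/\epsilon^2)$ episodes even with $A=H=2$ and $S<2d$, where Theorem 1 gives $\tilde O(d/\epsilon^2)$.

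## 5 Improving the Dependence on $H$

The second term in Theorem 1 comes from building the reference model one step at a time. For long horizons it is cheaper to build it for all steps at once, using confidence ellipsoids. This costs a second factor of $d$, but only in the lower-order term.

### 5.1 Algorithm

Let $\beta=C_2d\iota$ and $n_3=\lceil C_3\iota^4dD/\kappa\rceil$, for large absolute constants $C_2$ and $C_3$.

> **Algorithm 2.** Set $\Sigma_1=I$ and $y_1=0$. For $t=1,\dots,n_3$:
>
> 1. Let $\vartheta_t$ minimize $\vartheta^\top\Sigma_t\vartheta-2y_t^\top\vartheta$ over compatible parameters.
> 2. Shrink every interval around $\vartheta_t^\top\phi(z)$ with half-width $\sqrt\beta\,\|\phi(z)\|_{\Sigma_t^{-1}}$. Denote the resulting quantities by $u_t,F_t,\chi_t$.
> 3. Freeze all steps provisionally. In this reference model, let $\pi_t$ maximize $1-\bar{\mathbb E}^\pi\Omega_H$, and let $m_t$ be the maximum.
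> 4. Play $\pi_t$ once. Set $\Sigma_{t+1}=\Sigma_t+\sum_hF_t(x_{t,h})$ and $y_{t+1}=y_t+\sum_h\phi(z_{t,h})/u_t(z_{t,h})$.
>
> Keep the reference model with the smallest $m_t$. Run Refine$([H],n_2)$ and output any compatible parameter.

Step 1 is a convex quadratic program. Step 3 needs one linear program and one backward recursion.

### 5.2 Sample Complexity

**Theorem 2.** *Algorithm 2 uses*
$$\tilde O\left(\frac{D\,\Gamma}{\alpha^2}+\frac{dD}{\alpha}\right)$$
*episodes and returns an $\alpha$-faithful model with probability at least $1-\delta$.*

The proof is in Appendix B. For $G=H$, the better of the two algorithms has plug-in sample complexity
$$\tilde O\left(\frac{dH^3\Gamma}{\epsilon^2}+\frac{dH^2\min\{H\Gamma,\,d\}}{\epsilon}\right).$$
Since $\Gamma\le d$, this is $\tilde O(d^2H^3/\epsilon^2)$ for all $d$, $H$ and $\epsilon\le H$, with no dependence on $S$ or $A$.

For $G=1$ and total reward at most one, Theorem 2 gives $\tilde O(d\Gamma/\epsilon^2+d^2/\epsilon)$. This improves the horizon-free bound $\tilde O(d^2/\epsilon^2)$ of Zhang, Zhang and Gu (2023).

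## 6 Conclusion

A model of a linear mixture MDP that serves every reward and every planner can be learned at a cost linear in its number of parameters, times $\min\{d,\log(eSA)\}$. For $G=H$, our upper bound is dominated by the optimal leading term whenever $\epsilon\le\max\{1,H\Gamma/d\}$. We do not know whether the lower-order term is necessary at coarser accuracies. Our running time is polynomial in the number of states, and an implementation that uses only simulators and a planning oracle remains open.

## A Omitted Details in Section 4

### A.1 Proof Overview

Each budget $n\in\{n_1,n_2,n_3\}$ is $O(\iota^4d^2H/\alpha^2)$. For large $C_0$ we therefore have $\iota\ge2$ and $60nH\Phi\le2^\iota$. Also $u\ge\tau\|\phi\|$ at all times, so $\mathrm{tr}\,F(x)\le\Phi/\tau$. We will use the consequences
$$nHe^{1-\iota}\le\tfrac1{20},\qquad 3nH\tau\Phi\le1,\qquad 1+2nH\Phi/\tau\le4^\iota. \tag{3}$$

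The proof rests on three lemmas. The first says that, after weighting, the reference model predicts every expectation up to a constant factor and a negligible additive error.

**Lemma 1.** *Suppose steps $1,\dots,k$ were frozen with valid intervals.*

*(a) For every policy and every function $f\in[0,1]$ of $z_1,\dots,z_k$ and the next action,*
$$\mathbb E^\pi[\Omega_kf]\le\big(\bar{\mathbb E}^\pi[\Omega_kf]\big)^{1-1/\iota}\le e\,\bar{\mathbb E}^\pi[\Omega_kf]+e^{1-\iota}.$$
*The same holds with $\mathbb E$ and $\bar{\mathbb E}$ exchanged.*

*(b) At a frozen step, $1-\sum_{s'}p(x,s')\omega(x,s')\le\min\{1,6\iota^2\chi(x)\}$, with $\chi$ evaluated at the time of freezing.*

The second lemma describes the effect of Refine.

**Lemma 2.** *Let $\rho=d$ if $\mathcal H$ is a single step, and $\rho=D$ otherwise. Let $k=\max\mathcal H-1$. Suppose the intervals are valid and steps $1,\dots,k$ were frozen with valid intervals. With probability at least $1-\delta/(2H+2)$, the intervals are valid after Refine$(\mathcal H,n)$, and every policy satisfies*
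$$\mathbb E^\pi\Big[\Omega_k\min\Big\{1,\sum_{h\in\mathcal H}\chi(x_h)\Big\}\Big]\le\frac{C_1\rho\iota^2}{n}.$$

The third converts $\chi$ into total variation without losing a factor of $H$.

**Lemma 3.** *Let the intervals be valid and $\tilde\theta$ be compatible. If $\mathbb E^\pi\min\{\kappa,\sum_h\chi(x_h)\}\le\zeta$, then*
$$\mathrm{TV}(\mathbb P^\pi,\tilde{\mathbb P}^\pi)\le\zeta/\kappa+2\sqrt\zeta+5\zeta .$$

### A.2 Proof of Lemma 1

Fix $x$, and let $\mathcal T$ be the set of next states with $u\le(1+1/\iota)\ell$. Outside $\mathcal T$ we have $u-\ell>u/(\iota+1)$, so
$$u-\ell\le(\iota+1)\frac{(u-\ell)^2}u,\qquad u\le(\iota+1)^2\frac{(u-\ell)^2}u. \tag{4}$$
Hence $1-\sum_{s'}p\,\omega\le\sum_{\mathcal T^c}p+\iota(\iota+1)\chi\le6\iota^2\chi$. This proves (b).

On $\mathcal T$, both $p$ and $\bar p$ are positive, and $q=p/\bar p-1$ satisfies $|q|\le1/\iota$. Thus $(1+q)^\iota\le e^{\iota q}\le1+\iota q+\iota^2q^2$. Both kernels sum to one, so
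$$\sum_{\mathcal T}\bar p\,q=\sum_{\mathcal T^c}(\bar p-p)\le\sum_{\mathcal T^c}(u-\ell).$$
Using (4) outside $\mathcal T$, and $1/\bar p\le(1+1/\iota)/u$ on $\mathcal T$, we obtain
$$\sum_{\mathcal T}\bar p\,(p/\bar p)^\iota\le1+\iota(\iota+1)\chi(x).$$
By (2), this says $\sum_{\mathcal T}\bar p\,\omega\,(p/\bar p)^\iota\le1$.

Let $Z=\prod_{h\le k}p(z_h)/\bar p(z_h)$ on $\{\Omega_k>0\}$, and $Z=0$ elsewhere. Conditioning step by step gives $\bar{\mathbb E}^\pi[\Omega_kZ^\iota]\le1$. By Hölder's inequality and $f\le1$,
$$\mathbb E^\pi[\Omega_kf]=\bar{\mathbb E}^\pi[\Omega_kfZ]\le\big(\bar{\mathbb E}^\pi[\Omega_kf]\big)^{1-1/\iota}.$$
Finally, $a^{1-1/\iota}\le ea$ if $a\ge e^{-\iota}$, and $a^{1-1/\iota}\le e^{1-\iota}$ otherwise. The argument is symmetric in $p$ and $\bar p$. ∎

### A.3 Proof of Lemma 2

Consider a round that starts with valid intervals, and condition on the past. Then $u$, $F$, $\Lambda$ and $\pi_1,\dots,\pi_n$ are fixed. Put $b(x)=\mathrm{tr}(\Lambda^{-1}F(x))$, so that $b\le b_t$ for all $t$.

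**The design covers every policy.** Writing $c_h=b_t(x_h)$, we have the telescoping identity
$$\sum_{h\in\mathcal H}c_h\prod_{j\in\mathcal H,\,j\le h}\frac1{1+c_j}=1-\prod_{h\in\mathcal H}\frac1{1+c_h}.$$
The right side lies between $\frac12\min\{1,\sum_hc_h\}$ and $1$. Since $\Omega_k\le\Omega_{h-1}\le1$ for $h\in\mathcal H$, every trajectory satisfies
$$\tfrac12\,\Omega_k\min\Big\{1,\sum_{h\in\mathcal H}b(x_h)\Big\}\le\mathrm{tr}(\Lambda_t^{-1}N_t)\le1. \tag{5}$$

The matrix $\Lambda-I$ has rank at most $\rho$, and $\|\Lambda\|\le4^\iota$ by (3). By Lemma 4,
$$\sum_{t=1}^n\bar{\mathbb E}^{\pi_t}\mathrm{tr}(\Lambda_t^{-1}N_t)\le2\log\det\Lambda\le4\rho\iota .$$
Each $\pi_t$ is a maximizer. By (5), every policy therefore has $\bar{\mathbb E}^\pi[\Omega_k\min\{1,\sum_{h\in\mathcal H} b(x_h)\}]\le8\rho\iota/n$. Lemma 1(a) and (3) give
$$\mathbb E^\pi\Big[\Omega_k\min\Big\{1,\sum_{h\in\mathcal H}b(x_h)\Big\}\Big]\le\frac{22\rho\iota}n. \tag{6}$$

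**The real data match the design.** For one batch of $n$ episodes, put $M=\Lambda^{-1/2}N\Lambda^{-1/2}$ and $M_t=\Lambda^{-1/2}N_t\Lambda^{-1/2}$. By construction, $M$ has mean $I$ in the reference model.

For a unit vector $v$, the number $v^\top Mv$ is a nonnegative constant plus at most $nH$ terms of the form $\Omega_{h-1}f$. In each term, $f$ depends only on the history up to $x_h$, and $0\le f\le b(x_h)/(1+b_t(x_h))\le1$. Applying Lemma 1(a) to each term, in both directions, gives
$$v^\top(\mathbb EM)v\le e+\tfrac1{20},\qquad 1\le e\,v^\top(\mathbb EM)v+\tfrac1{20}.$$
Hence $\frac13I\preceq\mathbb EM\preceq3I$.

The $M_t$ are independent, and $0\preceq M_t\preceq I$ by (5). So $\mathbb E[M^2]\preceq(\mathbb EM)^2+\sum_t\mathbb E[M_t^2]\preceq4\,\mathbb EM$, and
$$\mathbb E\big[(I-M/4)^2\big]\preceq I-\tfrac14\mathbb EM\preceq\tfrac{11}{12}I. \tag{7}$$

**The error in each direction is dimension-free.** Given $x$, the vector $\phi(z)/u(z)$ has mean $F(x)\theta$. Since $p\le u$, its second moment is at most $F(x)$. The weight $W_{t,h}\in[0,1]$ is determined before $s_{t,h+1}$ is drawn. Thus the sum in
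$$y-N\theta=-\theta+\sum_{t}\sum_{h\in\mathcal H}W_{t,h}\Big(\frac{\phi(z_{t,h})}{u(z_{t,h})}-F(x_{t,h})\theta\Big)$$
is a sum of martingale differences, and
$$\mathbb E\big[(y-N\theta)(y-N\theta)^\top\big]\preceq\theta\theta^\top+\mathbb E[N-I]\preceq3\Lambda. \tag{8}$$

Let $\xi=\Lambda^{1/2}(\vartheta-\theta)$ and $\sigma=\sup_{\|v\|=1}(\mathbb E(v^\top\xi)^2)^{1/2}$. One update replaces $\xi$ by
$$(I-M/4)\,\xi+\tfrac14\Lambda^{-1/2}(y-N\theta).$$
The new batch is independent of $\xi$. Conditioning on $M$ and using (7), we get $\mathbb E(v^\top(I-M/4)\xi)^2\le\frac{11}{12}\sigma^2$. By (8) and Minkowski's inequality, the new value of $\sigma$ is at most $\frac{23}{24}\sigma+\frac{\sqrt3}4$.

Initially $\sigma\le2^\iota$. After $24\iota$ updates, $\sigma\le1+6\sqrt3<12$. By Chebyshev's inequality, every fixed $v$ satisfies
$$\Pr\big(v^\top(\vartheta-\theta)>24\|v\|_{\Lambda^{-1}}\big)\le\tfrac14. \tag{9}$$

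**The intervals stay valid.** It suffices that, for each $v=\pm\phi(z)$, fewer than half of the $L$ estimates fall in the halfspace in (9). This can be ensured in two ways.

- Hoeffding's inequality and a union bound give failure probability at most $2HS^2Ae^{-L/8}$.
- Each halfspace involves only one block of $d$ coordinates, so Lemma 5 applies to each of the $G$ blocks.

The first needs $L=O(\log(SA)+\iota)$ and the second needs $L=O(d+\iota)$. With our choice of $L$, the round therefore fails with probability at most $\delta/((2H+2)\iota)$.

**The uncertainty contracts.** Let $[\ell',u']$ be a valid new interval, obtained with half-width $w$, and let $T=(u'-\ell')^2/u'$. Note that $T\le u'$. There are three cases.

- If $u'=\tau\|\phi\|$, then $T\le\tau\|\phi\|$.
- If $u'>\tau\|\phi\|$ and $u'\ge u/4$, then $u'-\ell'\le2w$, so $T\le16w^2/u$.
- If $u'<u/4$, then $\ell\le u'<u/4$, so $T<u/4\le\frac12(u-\ell)^2/u$.

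Since $\sum_{s'}w^2/u=24^2b(x)$, summing over next states gives
$$\chi_{\rm new}(x)\le\tfrac12\chi(x)+10^4\,b(x)+\tau\Phi .$$

All $\iota$ rounds succeed with probability at least $1-\delta/(2H+2)$. Let $b^{(j)}$ be the function $b$ of round $j$. Since $\chi\le\Phi$ at the start, at the end we have $\chi\le3\tau\Phi+10^4\sum_{j\le\iota}b^{(j)}$. Now apply (6) to each round. By (3) and the subadditivity of $\min\{1,\cdot\}$, the expectation in the lemma is at most
$$\frac1n+\frac{22\cdot10^4\rho\iota^2}{n}\le\frac{C_1\rho\iota^2}n. \qquad ∎$$

### A.4 Proof of Lemma 3

Under $\mathbb P^\pi$, let $Y_h=\sqrt{\tilde p(z_h)/p(z_h)}-1$. We have $\sum_{s'}(\sqrt{\tilde p}-\sqrt p)^2\le\sum_{s'}(\sqrt u-\sqrt\ell)^2\le\chi$. Given the history up to $x_h$, the mean of $Y_h$ is $-\frac12\sum_{s'}(\sqrt{\tilde p}-\sqrt p)^2\in[-\chi(x_h)/2,\,0]$. Its second moment is at most $\chi(x_h)$.

The total variation distance equals $\mathbb E^\pi\big(1-\prod_h(1+Y_h)^2\big)_+$. We claim that
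$$\Big(1-\prod_h(1+Y_h)^2\Big)_+\le2\Big|\sum_hY_h\Big|+4\sum_hY_h^2. \tag{10}$$
If some $Y_h<-1/2$, the right side exceeds $1$. Otherwise the claim follows from $1-e^a\le-a$ and $\log(1+Y_h)\ge Y_h-Y_h^2$.

Let $J_h=\mathbf 1\{\sum_{j\le h}\chi(x_j)\le\kappa\}$, which is known before $Y_h$ is drawn. The hypothesis gives $\mathbb E^\pi\sum_hJ_h\chi(x_h)\le\zeta$ and $\mathbb P^\pi(J_H=0)\le\zeta/\kappa$. Splitting $J_hY_h$ into its conditional mean and a martingale difference, we obtain
$$\mathbb E^\pi\Big|\sum_hJ_hY_h\Big|\le\frac\zeta2+\sqrt\zeta,\qquad \mathbb E^\pi\sum_hJ_hY_h^2\le\zeta .$$
On $\{J_H=1\}$ all $J_h$ equal one, and we use (10). On $\{J_H=0\}$ we bound the left side of (10) by $1$. Adding the two contributions proves the lemma. ∎

### A.5 Proof of Theorem 1

With probability at least $1-\delta$, the conclusion of Lemma 2 holds for all $H+1$ calls. Fix a policy. Lemma 1(b) and the first $H$ calls give
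$$1-\mathbb E^\pi\Omega_H=\sum_{h=1}^H\mathbb E^\pi\big[\Omega_{h-1}(1-\omega(z_h))\big]\le H\cdot6\iota^2\cdot\frac{C_1d\iota^2}{n_1}\le\kappa. \tag{11}$$
Now let $\chi$ refer to the final intervals. The last call and (11) give
$$\mathbb E^\pi\min\Big\{\kappa,\sum_h\chi(x_h)\Big\}\le\mathbb E^\pi\Big[\Omega_{H-1}\min\Big\{1,\sum_h\chi(x_h)\Big\}\Big]+\kappa\,\mathbb E^\pi[1-\Omega_{H-1}]\le2\kappa^2 .$$
By Lemma 3, $\mathrm{TV}(\mathbb P^\pi,\tilde{\mathbb P}^\pi)\le2\kappa+2\sqrt2\,\kappa+10\kappa^2\le\alpha$.

A call with budget $n$ uses $24\iota^2Ln$ episodes. The total is $24\iota^2L(Hn_1+n_2)$, which is the stated bound. The plug-in statement follows by taking $\alpha=\epsilon/(2H)$ and $D=dH$. ∎

## B Omitted Details in Section 5

### B.1 High-probability Events

We first show that the intervals stay valid during the loop of Algorithm 2, with probability at least $1-\delta/4$.

The vectors $\eta_{t,h}=\phi(z_{t,h})/u_t(z_{t,h})-F_t(x_{t,h})\theta$ are martingale differences of norm at most $2/\tau$. They satisfy
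$$y_t-\Sigma_t\theta=-\theta+\sum_{i<t}\sum_h\eta_{i,h}.$$
By (3), this vector, the double sum in it, and the matrix $\Sigma_t$ all have norm at most $4^\iota$.

In each block, take a $4^{-\iota}$-net of the ball of radius $4^\iota$, of size at most $(3\cdot16^\iota)^d$. For a net point $v'$, call $(i,h)$ *regular* if $p\le u_i$ and $|v'^\top\phi|\le2u_i$ on all transitions out of $x_{i,h}$. This is decided before the transition is drawn. For a regular pair, $|v'^\top\eta_{i,h}|\le4$, and its conditional variance is at most $\|v'\|^2_{F_i(x_{i,h})}$.

Since $e^a\le1+a+a^2$ for $|a|\le1$, the process
$$\exp\sum_{(i,h)\text{ regular}}\Big(\tfrac14v'^\top\eta_{i,h}-\tfrac1{16}\|v'\|^2_{F_i(x_{i,h})}\Big)$$
is a supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta/4$, for all blocks, net points and $t$,
$$\sum_{i<t,\ (i,h)\text{ regular}}v'^\top\eta_{i,h}\le\tfrac14\|v'\|_{\Sigma_t}^2+O(d\iota). \tag{12}$$

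Assume (12), and suppose the intervals are valid before iteration $t$. Let $v$ be the restriction of $\vartheta_t-\theta$ to one block. Then $\vartheta_t-v$ is compatible. As $\Sigma_t$ is block diagonal, first-order optimality gives
$$\|v\|_{\Sigma_t}^2\le v^\top(y_t-\Sigma_t\theta).$$
In particular $\|v\|\le4^\iota$. Let $v'$ be the nearest net point.

The intervals are nested, so $|v^\top\phi|\le u_i$ for all $i<t$. Also $|(v-v')^\top\phi|\le\tau\|\phi\|\le u_i$. All earlier pairs are therefore regular, and (12) yields
$$\|v\|_{\Sigma_t}^2\le\|v\|_{\Sigma_t}+1+\tfrac14\big(\|v\|_{\Sigma_t}+1\big)^2+O(d\iota).$$
Hence $\|v\|^2_{\Sigma_t}\le\beta$ for large $C_2$. By the Cauchy–Schwarz inequality, the intervals are still valid after iteration $t$.

### B.2 Proof of Theorem 2

Let $X_t=\min\{1,\sum_h\chi_t(x_{t,h})\}$, and let $\mu_t$ be its conditional mean before episode $t$ is played. Since $X_t\in[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\mu_t/2}$. So with probability at least $1-\delta/4$,
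$$\sum_t\mu_t\le2\sum_tX_t+2\log(4/\delta).$$
Assume this event and that of Appendix B.1.

Rule (1) gives $\chi_t(x)\le4\beta\,\mathrm{tr}(\Sigma_t^{-1}F_t(x))+\tau\Phi$. By Lemma 4 and (3), $\sum_tX_t\le16\beta D\iota+1$. Therefore $\sum_t\mu_t=O(dD\iota^2)$.

Fix an iteration $t$ and its reference model. Apply Lemma 1(a) with $f=1$ in both directions, and use $(1-a)^{1-1/\iota}\le1-a/2$. For every policy,
$$\tfrac12\big(1-\bar{\mathbb E}^\pi\Omega_H\big)\le1-\mathbb E^\pi\Omega_H\le2\big(1-\bar{\mathbb E}^\pi\Omega_H\big). \tag{13}$$

With $J_h=\mathbf 1\{\sum_{j\le h}\chi_t(x_j)\le1\}$, every trajectory satisfies
$$1-\Omega_H\le\mathbf 1\{J_H=0\}+\sum_hJ_h\,(1-\omega(z_h)).$$
Lemma 1(b) then gives $1-\mathbb E^{\pi_t}\Omega_H\le(1+6\iota^2)\mu_t$. By (13), $m_t\le14\iota^2\mu_t$.

The smallest $m_t$ is thus $O(dD\iota^4/n_3)$, which is at most $\kappa/2$ for large $C_3$. By (13) again, the retained reference model satisfies $1-\mathbb E^\pi\Omega_H\le\kappa$ for all $\pi$. This is (11), and the rest of Appendix A.5 applies unchanged. The total number of episodes is $n_3+24\iota^2Ln_2$. ∎

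## C Lower Bounds for Reward-Free Exploration

Both bounds hold whether or not the learner uses a plug-in solver. The first adds random contexts to the instance of Zhou et al. (2021).

**Theorem 3.** *Let $1\le g<d$, $H\ge6$, $\epsilon\le H/512$ and $G\in\{1,H\}$. There is a family of linear mixture MDPs with $S\le d+1$, $A=2^g$ and $B\le d$, and one known reward, with the following property. Any learner that finds an $\epsilon$-optimal policy with probability at least $7/8$ on every member needs $\Omega(DgH^2/\epsilon^2)$ episodes.*

Given a limit of at least $2(d+1)$ on $SA$, choose $g$ as large as the limit allows. The corresponding $\Gamma$ is $O(g+\log d)$. Theorem 3 therefore matches the leading term of Theorems 1 and 2 up to powers of $\iota$.

The second bound adapts the argument for estimation under communication constraints (Han et al., 2018; Acharya et al., 2022). A *$j$-bit learner* chooses, before each episode, a policy and a randomized map from trajectories to $\{0,1\}^j$. It observes only the output of that map. Observing $j$ randomly rounded value targets is an example.

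**Theorem 4.** *Let $d\ge2$ and $\epsilon\le1/40$. There is a family of linear mixture MDPs with $A=H=2$, $S=2d-1$ and $B\le d$, with the following property. Any $j$-bit learner that, with probability at least $7/8$, returns $\epsilon$-optimal policies for all rewards needs $\Omega(d^2/(2^j\epsilon^2))$ episodes.*

### C.1 Proof of Theorem 3

Let $m=\lfloor(d-1)/g\rfloor$ and $\Delta=64\epsilon/(gH^2)$. Then $mg\ge d/4$ and $g\Delta\le1/(8H)$.

The states are $s_1$, contexts $c\in[m]$, and an absorbing goal. The reward is $1$ at the goal and $0$ elsewhere. The actions are $a\in\{\pm1\}^g$. From $s_1$ the agent moves to a uniform context. From $(h,c,a)$ it moves to the goal with probability
$$\frac1{4H}+\Delta\langle a,\sigma_{h,c}\rangle\in\Big[\frac1{8H},\frac3{8H}\Big],$$
and otherwise to a uniform context. The vectors $\sigma_{h,c}\in\{\pm1\}^g$ are drawn uniformly, and are shared across steps when $G=1$.

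To write this as a linear mixture, take as the first feature the kernel for $\Delta=0$, divided by $\sqrt2$. For each $(c,i)$, take the feature $\mathbf 1\{s=c\}\,a_i(\delta_{\rm goal}-\mathrm{Unif}[m])/\sqrt{2g}$. Pad with zeros to dimension $d$. Definition 1 then holds with parameter $(\sqrt2,\sqrt{2g}\,\Delta\sigma_h)$, whose norm is at most $d$.

Suppose the learner plays $K$ episodes. Flipping one sign affects at most $KH/(Gm)$ transitions in expectation. Each contributes KL divergence at most $16H(2\Delta)^2$. If $K\le Gm/(512H^2\Delta^2)$, the total divergence is at most $1/8$. By Lemma 6, any guess of any one sign is then wrong with probability at least $3/8$.

Run the output policy on independent uniform contexts, without ever entering the goal. This requires no knowledge of $\sigma$. Let $Q$ be the expected fraction of action coordinates that differ from $\sigma_{h,c}$ over the steps $2\le h\le H/2$. Then $\mathbb EQ\ge3/8$, so $Q>1/4$ with probability at least $1/6$.

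In the real MDP, every history that avoids the goal has at least half of its probability in this simulation. After a step $h\le H/2$, the optimal value of the goal exceeds that of a context by at least $H/4$. Each wrong coordinate thus lowers the optimal action value by at least $H\Delta/2$. There are at least $H/4$ such steps. By the performance difference identity, the policy is suboptimal by at least
$$\frac12\cdot\frac{H\Delta}2\cdot\frac H4\cdot gQ=4\epsilon Q .$$
The learner therefore fails with probability at least $1/6$. Hence $K>Gm/(512H^2\Delta^2)=\Omega(DgH^2/\epsilon^2)$. ∎

### C.2 Proof of Theorem 4

Let $m=d-1$ and $\gamma=20\epsilon\le1/2$. The states are $s_1$ and absorbing states $(i,\pm)$ for $i\in[m]$. From $s_1$, action $0$ leads to a uniform absorbing state. Action $1$ leads to $(i,\pm)$ with probability $(1\pm\gamma\sigma_i)/(2m)$, where $\sigma\in\{\pm1\}^m$ is uniform.

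Take as features the kernel for $\gamma=0$, divided by $\sqrt2$, and the $m$ perturbations $\pm1/(2m)$. Definition 1 holds with parameter $(\sqrt2,\gamma\sigma)$.

For $\nu\in\{\pm1\}^m$, consider the reward that pays $3\gamma/8$ for action $0$ at step $1$, and $(1\pm\nu_i)/2$ in state $(i,\pm)$ at step $2$. The advantage of action $1$ over action $0$ is
$$\frac{\gamma\langle\nu,\sigma\rangle}{2m}-\frac{3\gamma}8 .$$
Let $\hat\sigma$ be any $\nu$ for which the returned policy takes action $1$ with probability at least $1/2$, and let it be arbitrary if there is none.

Suppose the learner succeeds. Since $\gamma/8>2\epsilon$, the vector $\nu=\sigma$ qualifies, and every qualifying $\nu$ has $\langle\nu,\sigma\rangle>m/2$. The expected fraction of errors in $\hat\sigma$ is therefore at most $\frac78\cdot\frac14+\frac18<\frac38$.

Now reveal the first action of each episode to the learner, which can only help it. An episode with action $0$ carries no information. With action $1$, the message $o$ is drawn from a channel $\mathcal W(o\mid s_2)$ determined by the past.

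Under every $\sigma$, the probability of $o$ is at least $\frac1{4m}\sum_{i,\pm}\mathcal W(o\mid i,\pm)$. Flipping $\sigma_i$ changes it by $\frac\gamma m|\mathcal W(o\mid i,+)-\mathcal W(o\mid i,-)|$. Bounding KL by $\chi^2$ divergence, the $m$ flips together contribute at most
$$\sum_o\frac{4\gamma^2}m\cdot\frac{\sum_i\big(\mathcal W(o\mid i,+)-\mathcal W(o\mid i,-)\big)^2}{\sum_{i,\pm}\mathcal W(o\mid i,\pm)}\le\frac{4\gamma^2\,2^j}m$$
per episode.

By the chain rule, the average divergence per coordinate after $K$ episodes is at most $4\gamma^22^jK/m^2$. Lemma 6 forces this to exceed $1/8$. Hence $K>m^2/(32\cdot2^j\gamma^2)$. ∎

## D Auxiliary Lemmas

**Lemma 4** (elliptical potential; cf. Abbasi-Yadkori et al., 2011). *Let $\Lambda_1=I$ and $\Lambda_{t+1}=\Lambda_t+X_t$ with $X_t\succeq0$. Then $\sum_{t\le n}\min\{1,\mathrm{tr}(\Lambda_t^{-1}X_t)\}\le2\log\det\Lambda_{n+1}$.*

*Proof.* We have $\det\Lambda_{t+1}/\det\Lambda_t\ge1+\mathrm{tr}(\Lambda_t^{-1}X_t)$, and $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$. ∎

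**Lemma 5** (uniform convergence for halfspaces; see Talagrand, 1994). *There is an absolute constant $C$ with the following property. Draw $L\ge C(d+\log(1/\delta'))$ independent points from any distribution on $\mathbb R^d$. With probability at least $1-\delta'$, the empirical frequency of every halfspace is within $1/8$ of its probability.*

**Lemma 6** (Assouad's argument). *Let $\sigma$ be a uniform sign vector, and let the data have law $\mathbb Q_\sigma$. Write $\sigma^i$ for $\sigma$ with coordinate $i$ flipped. Suppose that $\mathrm{KL}(\mathbb Q_\sigma\|\mathbb Q_{\sigma^i})$ is at most $1/8$ on average over $\sigma$ and over $i$ in a set $\mathcal I$. Then every randomized estimator is wrong on an expected fraction at least $3/8$ of the coordinates in $\mathcal I$.*

*Proof.* The error probability on coordinate $i$ is at least $\frac12\big(1-\mathbb E_\sigma\mathrm{TV}(\mathbb Q_\sigma,\mathbb Q_{\sigma^i})\big)$. By the inequalities of Pinsker and Jensen, the average total variation is at most $1/4$. ∎
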